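# Sensor-shift Bounds for Imitation Learning and Decision Making from a Ratio of Mean One

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent trained on demonstrations may perceive the world differently from the demonstrator and from whoever recorded the data. For this situation, Etesami and Geiger (2020) proposed an average-based proxy for the effect of an action and bounded its error by a conditional mutual information.

We prove this bound in full, for discrete and continuous variables, from one observation: a certain ratio of densities has mean one. The only inequality needed is $\log r\le r-1$. The argument also gives the exact slack in the bound, and it carries over to their guarantees for imitation. We include an elementary proof that their exact linear method is sound.

## 1 Introduction

**Motivation.** Recordings of a demonstrator often contain only a noisy reading of the state. A natural way to predict the outcome of an action in a given state is to predict it from the reading, and then average over the readings that this state would produce. We want to know how much accuracy this costs.

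**Example 1 (A misread indicator).** We adapt the highway scene of Etesami and Geiger (2020). A car's indicator $X$ is on with probability $1/2$, and the car changes lane exactly when it is on. A drone misreads the indicator with probability $1/4$.

The prediction from the drone's reading gives the true outcome probability $3/4$ if the reading is right, and $1/4$ otherwise. The averaged prediction gives it probability $5/8$. So the ratio of the first prediction to the second is $6/5$ or $2/5$, and its mean is
$$\tfrac34\cdot\tfrac65+\tfrac14\cdot\tfrac25=1 .$$
This mean is one in every model, and the error bound follows from that fact.

**Main task, approach and contributions:** Etesami and Geiger state six propositions, whose numbering we keep. We take the main theorem to be Proposition 2, the general bound for the action-effect proxy. It is the first guarantee named in their introduction, and their bound on the policy proxy is a special case of it.

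- We prove *all parts of Proposition 2* without the log-sum, Jensen or data-processing inequalities and without a chain rule. We also obtain the *exact remainder* (Section 6.2).
- We derive the *imitation guarantees*, Propositions 3–6, in the same way. The hypothesis of Proposition 6 has two readings. We prove it under one and refute it under the other (Section 7).
- We verify the *exact linear method*, Proposition 1, by elimination (Section 6.1).

Complete proofs are in the Supplement at the end.

## 2 Related work

The *model, methods and six propositions* are due to Etesami and Geiger (2020). Their proofs are in a separately hosted supplement, which we have not seen, so we cannot exclude overlap with it. Remark 1 compares our proof with the shortest standard arguments we know.

*Bounds for averaged predictors* occur elsewhere. Geiger, Carata and Schölkopf (2016) bound the error of approximate counterfactuals by a conditional entropy, using monotonicity of the Kullback–Leibler (KL) divergence. In the information bottleneck literature, Jensen's inequality is used to compare the log loss of an averaged decoder with its average log loss (e.g., Kirsch, Lyle and Gal 2020). That comparison is essentially Proposition 2(a).

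Our *tool* is classical. Gallager (1968, Chapter 2) derives information inequalities from $\log r\le r-1$, and nonnegative variables of mean at most one are now called e-variables (Ramdas and Wang 2024). The moment equations in the linear case are the usual correction for measurement error (Fuller 1987; Pearl 2010).

Later work on *causal imitation* gives graphical criteria for when imitation is possible (Zhang, Kumor and Bareinboim 2020) and identifies policies from proxy variables (Bo and Ghassami 2026). We know of no later proof of the sensor-shift bounds.

## 3 Background

**Conventions:** Variables take values in standard Borel spaces, such as finite sets or $\mathbb R^d$. Densities refer to fixed $\sigma$-finite measures, so integrals include sums. Logarithms are natural. Conditional divergence, conditional mutual information and, for discrete $X$, conditional entropy are
$$\mathrm{KL}\big(P(Z|W)\,\|\,Q(Z|W)\big)=\mathbb E_P\log\frac{p(Z|W)}{q(Z|W)},$$
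$$I(X;Z|W)=\mathbb E\log\frac{p(Z|X,W)}{p(Z|W)},\qquad H(X|W)=\mathbb E\log\frac1{p(X|W)}.$$
These expectations exist, possibly as $+\infty$. Indeed, the negative part of $\log(p/q)$ is at most $q/p$, whose mean is at most one.

**Causal models:** Each variable is generated from its parents in a directed acyclic graph, with independent noise. The intervention $do(a)$ replaces the mechanism of $A$ by the constant $a$ (Pearl 2009).

## 4 Setting and problem formulation

### 4.1 The sensor-shift model

Let $X$ be the state, $A$ the action and $Z$ the outcome. The demonstrator, the spectator who records the data, and the target agent receive readings $Y_D$, $Y_S$ and $Y_T$, respectively. The graphs are
$$\text{source:}\quad Y_S\leftarrow X\to Y_D\xrightarrow{\pi_D}A\to Z,\qquad X\to Z;$$
$$\text{target:}\quad X\to Y_T\xrightarrow{\pi_T}A\to Z,\qquad X\to Z.$$
Subscripts $S$ and $T$ on distributions indicate the domain. Both domains have the same outcome density $p(z|x,a)$.

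In Section 7 the policies also have densities. Sensors may be arbitrary, including deterministic. We assume full support only where we say so.

Since $Y_S$ has parent $X$ and no children, the source domain satisfies
$$Y_S\perp\!\!\!\perp (A,Z)\mid X. \tag{1}$$
The main theorem uses no other property of the graph.

### 4.2 The two tasks

The data are $P_S(Z,A,Y_S)$ and the sensor characteristics.

**Task 1 (Action-effect).** Determine $P_T(Z|do(A),Y_T)$.

**Task 2 (Imitation).** Choose $\pi_T$ to minimize
$$J(\pi_T):=\mathrm{KL}\big(P_T(A,Z|X)\,\|\,P_S(A,Z|X)\big).$$

## 5 Basic step for both tasks: a ratio of mean one

Each bound below compares the expectations of two logarithms. We compare them by computing the mean of the ratio of their arguments.

**Lemma 1.** Let $L$ and $M$ be random variables with integrable negative parts, and let $R>0$ satisfy $\mathbb ER\le1$. If $L\le M+\log R$ almost surely, then $\mathbb EL\le\mathbb EM$.

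## 6 Approach to the action-effect task

**Assumption 1.** As in the original treatment of Task 1, $Y_T=X$ throughout this section.

The quantity sought is then $p(z|x,a)$. We abbreviate $Y:=Y_S$.

### 6.1 Exact solution in the linear case

**Assumption 2.** In this subsection, all variables are centered vectors with finite second moments, and
$$Y=FX+N,\qquad Z=DA+EX+O .$$
The matrix $F$ is invertible, $N$ is independent of $(X,A,O)$, and $O$ is independent of $(X,A)$.

Write $\Sigma_{UV}=\mathbb E[UV^\top]$ and put
$$C=\Sigma_{YY}-\Sigma_{NN},\quad S_1=\Sigma_{AA}-\Sigma_{AY}C^{-1}\Sigma_{YA},\quad S_2=C-\Sigma_{YA}\Sigma_{AA}^{-1}\Sigma_{AY}.$$
With population covariances and no regularization, Algorithm 2 of Etesami and Geiger returns
$$\hat D=(\Sigma_{ZA}-\Sigma_{ZY}C^{-1}\Sigma_{YA})S_1^{-1},\qquad
\hat E=(\Sigma_{ZY}S_2^{-1}-\Sigma_{ZA}S_1^{-1}\Sigma_{AY}C^{-1})F .$$

**Proposition 1.** Whenever these inverses exist, $\hat D=D$ and $\hat E=E$. They exist if $(A,X)$ has nonsingular covariance, in particular if it has a Lebesgue density.

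### 6.2 Average-based proxy in the general case

The proxy is
$$\tilde p(z|x,a):=\int p_S(z|y,a)\,P_S(dy|x). \tag{2}$$

**Proposition 2 (Main theorem).**

(a) We have
$$\mathrm{KL}\big(P_S(Z|X,A)\,\|\,\tilde P(Z|X,A)\big)\le I_S(X;Z|A,Y).$$

(b) If $Y=f(X)$ with $f$ injective, then $\tilde P(Z|X,A)=P(Z|X,A)$ almost surely.

(c) If $X$ is discrete, then
$$I_S(X;Z|A,Y)\le H_S(X|Y)\le\sup_{P'(X)}H_{X\sim P'}(X|Y).$$
The supremum keeps the sensor fixed, and is a maximum when the ranges are finite.

Here is the argument for (a). Let
$$R:=\frac{p_S(Z|Y,A)}{\tilde p(Z|X,A)}. \tag{3}$$
By (1) and (2), the denominator is the mean of the numerator given $(X,A,Z)$. So $\mathbb ER=1$, and when the terms are finite,
$$\mathrm{KL}-I=\mathbb E\log R\le\mathbb ER-1=0 .$$
Keeping the discarded term turns this into an identity.

**Corollary 1.** We have
$$I_S(X;Z|A,Y)=\mathrm{KL}\big(P_S(Z|X,A)\,\|\,\tilde P(Z|X,A)\big)+\mathbb E_S[R-1-\log R].$$
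For finite ranges with full support, equality holds in (a) if and only if $Z\perp\!\!\!\perp Y\mid A$.

**Remark 1 (What is saved).** There are two standard routes to (a).

- One constructs a second joint law, $P_S(x,a,y)\,p_S(z|y,a)$, and identifies its divergence from $P_S$ with the mutual information. One then marginalizes out $Y$ and invokes monotonicity of the divergence, which rests on the chain rule and Gibbs' inequality.
- One applies Jensen's or the log-sum inequality to (2) at each $(x,a,z)$, and then averages.

Our proof needs no second law and no theorem about integrals of convex functions. Its one inequality is between real numbers. It can be viewed as the tangent-line form of the second route, which is already short. The saving over that route is therefore modest: fewer prerequisites, rather than a new principle.

## 7 Approach to the imitation task

### 7.1 Exact solution for equal sensors

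**Assumption 3.** The imitator and the demonstrator have the same sensor law: $P_T(Y_T|X)=P_S(Y_D|X)$.

**Proposition 3.** Under Assumption 3, the policy $\pi_T=\pi_D$ minimizes $J$, with value zero.

### 7.2 Average-based proxies

To bound $J$, we add to the target domain a reading $Y'$ of the demonstrator's sensor, which the imitator ignores.

**Lemma 2.** Suppose that $Y'$ given $X$ has law $P_S(Y_D|X)$, and that $A$ given $(X,Y_T,Y')$ has density $\pi_T(\cdot|Y_T)$. Then
$$J(\pi_T)\le\mathbb E_T\log\frac{\pi_T(A|Y_T)}{\pi_D(A|Y')}.$$

**First case:** Under Assumption 3, Etesami and Geiger propose
$$\tilde\pi^{(1)}(a|y):=\int p_S(a|y_S)\,P_S(dy_S|Y_D=y).$$

**Proposition 4.** Averaging over $P_S(Y_D)$, we have $\mathrm{KL}(\pi_D\|\tilde\pi^{(1)})\le I_S(A;Y_D|Y_S)$. If $Y_D$ is discrete, the right side is at most $H_S(Y_D|Y_S)$.

**Proposition 5.** Under Assumption 3, and averaging over $P_T(Y_T)$, we have $J(\tilde\pi^{(1)})\le\mathrm{KL}(\tilde\pi^{(1)}\|\pi_D)$.

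**Second case:** Now the imitator's sensor is arbitrary, while the spectator shares the demonstrator's. We take this to mean $Y_S=Y_D$. Put $P(dy_S|y_T):=\int P_S(dy_S|x)\,P_T(dx|y_T)$. The proposed policy, whenever it can be normalized, is
$$\tilde\pi^{(2)}(a|y_T)\propto\exp\int\log p_S(a|y_S)\,P(dy_S|y_T).$$

**Proposition 6.** If $Y_S=Y_D$, then every policy $\pi$, and in particular $\tilde\pi^{(2)}$, satisfies
$$J(\pi)\le\iiint\pi(a|y_T)\log\frac{\pi(a|y_T)}{p_S(a|y_S)}\,da\,P(dy_S|y_T)\,P_T(dy_T).$$

**Remark 2.** The original hypothesis is written as $P_S(Y_S|X)=P_S(Y_D|X)$. This is not enough when the two sensors have independent noise.

Let $X$, $Y_T$ and $Z$ be independent fair bits. Let each of the arrows $X\to Y_S$, $X\to Y_D$ and $Y_D\to A$ flip its input independently with probability $1/4$. Then $P_S(A=X)=5/8$ and $P_S(A=Y_S)=9/16$, and $\tilde\pi^{(2)}$ is uniform by symmetry. Hence $J(\tilde\pi^{(2)})=\frac12\log\frac{16}{15}$, which exceeds the right side, $\frac12\log\frac{64}{63}$.

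## 8 Conclusions

The average-based proxy is the conditional mean of the spectator's prediction, so their ratio has mean one. This fact and a scalar inequality give the main sensor-shift bound and its exact slack. The entropy bound and the imitation bounds follow from other choices of the ratio.

## Supplement: Proofs

### Proof of Lemma 1

Since $\log r\le r-1$, we have $L\le M+R-1$. Take expectations. ∎

### Proof of Proposition 1

Put $G=EF^{-1}$, so that $Z=DA+G(Y-N)+O$. Taking covariances with $A$ and with $Y$, and using $\Sigma_{NY}=\Sigma_{NN}$, gives
$$\Sigma_{ZA}=D\Sigma_{AA}+G\Sigma_{YA},\qquad \Sigma_{ZY}=D\Sigma_{AY}+GC .$$
Eliminating $G$, and separately $D$, gives
$$\Sigma_{ZA}-\Sigma_{ZY}C^{-1}\Sigma_{YA}=DS_1,\qquad
\Sigma_{ZY}-\Sigma_{ZA}\Sigma_{AA}^{-1}\Sigma_{AY}=GS_2 .$$
The first equation says $\hat D=D$. Expanding the definitions of $S_1$ and $S_2$ shows that $\Sigma_{AY}C^{-1}S_2=S_1\Sigma_{AA}^{-1}\Sigma_{AY}$. Therefore
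$$\hat EF^{-1}S_2=\Sigma_{ZY}-\Sigma_{ZA}\Sigma_{AA}^{-1}\Sigma_{AY}=GS_2,$$
and $\hat E=E$.

Finally, $\Sigma_{AA}$, $C$, $S_1$ and $S_2$ are the covariances of
$$A,\qquad FX,\qquad A-\Sigma_{AY}C^{-1}FX,\qquad FX-\Sigma_{YA}\Sigma_{AA}^{-1}A .$$
Each is the image of $(A,X)$ under a surjective linear map. So each has nonsingular covariance if $(A,X)$ does. ∎

### Proof of Proposition 2

Work in the source domain and put
$$u=p(Z|X,A),\qquad v=p_S(Z|Y,A),\qquad w=\tilde p(Z|X,A).$$

**(a)** By (1), the law of $Y$ given $(X,A,Z)$ is $P_S(\cdot|X)$. So definition (2) reads
$$w=\mathbb E[v\mid X,A,Z].$$
All three variables are almost surely finite, being probability densities evaluated at $Z$. The variables $u$ and $v$ are almost surely positive, being conditional densities of $Z$ itself, and hence so is $w$. Thus $R=v/w$ is positive with mean one.

By (1) again, $u=p_S(Z|X,A,Y)$, so the mutual information is $\mathbb E\log(u/v)$. The divergence is $\mathbb E\log(u/w)$. Apply Lemma 1 to
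$$\log(u/w)=\log(u/v)+\log R. \tag{4}$$

**(b)** Since $f$ is injective, conditioning on $Y=f(x)$ is conditioning on $X=x$. The integral (2) is against the point mass at $f(x)$, so it equals $p_S(z|f(x),a)=p(z|x,a)$.

**(c)** Put $R'=p_S(X|Y)/p_S(X|Y,A)$. Then $\mathbb E[R'|Y,A]\le\sum_xp_S(x|Y)=1$. By Bayes' rule, and because probabilities are at most one,
$$\frac uv=\frac{p_S(X|Y,A,Z)}{p_S(X|Y,A)}\le\frac{R'}{p_S(X|Y)}.$$
Taking logarithms, Lemma 1 gives $I_S(X;Z|A,Y)\le H_S(X|Y)$. The last inequality holds because $P_S(X)$ is one of the candidates $P'(X)$. For finite ranges the supremum is attained, by continuity on the simplex. ∎

### Proof of Corollary 1

Rewrite (4) as
$$\log(u/v)+(R-1)=\log(u/w)+(R-1-\log R)$$
and take expectations. The last term is nonnegative and vanishes only at $R=1$.

For finite ranges with full support, equality in (a) therefore means that $p_S(z|y,a)=\tilde p(z|x,a)$ for all $x,y,a,z$. This forces $p_S(z|y,a)$ not to depend on $y$. The converse follows from (2). ∎

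### Proof of Proposition 3

With equal sensors and equal policies, $P_T(A,Z|X)=P_S(A,Z|X)$, so $J=0$. No divergence is negative, since $\log(p/q)\ge1-q/p$ and $\mathbb E_P[q/p]\le1$. ∎

### Proof of Lemma 2

The shared outcome density cancels, so
$$J(\pi_T)=\mathbb E_T\log\frac{p_T(A|X)}{p_S(A|X)},\qquad\text{where } p_S(a|x)=\mathbb E_T[\pi_D(a|Y')\mid X=x].$$
We may assume that the claimed bound is finite, so $\pi_D(A|Y')>0$ almost surely. If $p_S(a|x)=0$, then $\pi_D(a|Y')=0$ almost surely given $X=x$. By Fubini's theorem, $p_S(A|X)>0$ almost surely as well. Hence
$$R=\frac{p_T(A|X)}{p_S(A|X)}\cdot\frac{\pi_D(A|Y')}{\pi_T(A|Y_T)}$$
is positive and finite. Integrating over $A$ cancels $\pi_T$, and averaging over $Y'$ then cancels $p_S$:
$$\mathbb E_T[R|X]\le\int_{\{p_S(a|X)>0\}}\frac{p_T(a|X)}{p_S(a|X)}\,\mathbb E_T[\pi_D(a|Y')|X]\,da\le1 .$$
Lemma 1 gives the claim. ∎

### Proofs of Propositions 4–6

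*Proposition 4.* In the source domain, $Y_S\perp\!\!\!\perp A\mid Y_D$. This is (1) with $(X,A,Z)$ replaced by $(Y_D,\text{constant},A)$. The same replacement turns (2) into $\tilde\pi^{(1)}$. Parts (a) and (c) of Proposition 2, as proved above, give the two bounds. ∎

*Proposition 5.* Apply Lemma 2 with $Y'=Y_T$, which Assumption 3 permits. ∎

*Proposition 6.* Apply Lemma 2 with $Y'$ drawn independently of $(Y_T,A)$ given $X$. Since $Y_S=Y_D$, the law of $Y'$ given $Y_T=y_T$ is $P(dy_S|y_T)$, and $\pi_D(a|y)=p_S(a|Y_S=y)$. The bound in Lemma 2 is then the stated integral. ∎
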